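# Exact Constants in the Rosenthal Inequality of Large Order for Sums of Independent Symmetric Vectors in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact constant in the Rosenthal inequality for independent symmetric vectors in any nonzero real Banach space, for all sufficiently large orders $p$. If the space has nontrivial type, the constant is that of the real line once $p$ exceeds a threshold depending on the type exponent and constant. Otherwise, above an absolute threshold, it is a larger explicit Poisson moment, whose parameter tends to $(\sqrt5-1)/2$. The thresholds are not computed.

## 1. Introduction. Statement of problem.

Let $p>2$, and let $(X,|\cdot|)$ be a nonzero real Banach space. Consider finitely many independent symmetric $X$-valued vectors $\eta_i$ with $\|\eta_i\|_p=({\bf E}|\eta_i|^p)^{1/p}<\infty$. Write $\Sigma=\sum\eta_i$ and

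$$Z(X,p)=\sup_{\{\eta_i\}}\frac{\|\Sigma\|_p}{\max\left(\|\Sigma\|_2,\ (\sum\|\eta_i\|_p^p)^{1/p}\right)}.\tag{1}$$

Rosenthal [1] proved that $Z(\mathbb R,p)$ is finite, and Johnson, Schechtman and Zinn [2] found its order, $p/\log p$. For $p\ge4$ its value is

$$S(p)=\|\Pi_{1/2}-\Pi'_{1/2}\|_p\tag{2}$$

(Utev [3]; see also [4], [5]). Here $\Pi_\Lambda,\Pi'_\Lambda$ are independent Poisson variables with mean $\Lambda$. For centered real summands, see Pinelis [6] and the recent completion in [7].

Naimark and Ostrovsky [8] studied $S(p)$ in detail. In particular they obtained

$$S(p)=\frac{p}{e\log p}\left(1+\frac{\log\log p}{\log p}+\frac{1-\log2+o(1)}{\log p}\right).\tag{3}$$

In their last section they transfer their estimates to Hilbert spaces $H$, using Utev's equality $Z(H,p)=S(p)$, $p\ge4$. We ask how far this transfer can go.

For general $X$, Talagrand's inequality [9] gives $Z(X,p)\le Cp/\log p$ with an unspecified absolute constant; see also [10]. We know of no earlier determination of the exact constant for general Banach spaces.

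**We show that the equality $Z(X,p)=S(p)$ holds for all large $p$ precisely when $X$ has nontrivial type, and we calculate $Z(X,p)$ for large $p$ in all remaining spaces.**

## 2. Main results.

The space $X$ has *type $r\in(1,2]$ with constant $B$* if $\|\sum\varepsilon_ix_i\|_r\le B(\sum|x_i|^r)^{1/r}$ for all $x_i\in X$, where the $\varepsilon_i$ are independent random signs. By Pisier's theorem ([11], Chapter 9), $X$ has no type $r>1$ if and only if it *contains $\ell_1^n$ uniformly*, that is, with distortion arbitrarily close to 1 for every $n$.

Define $\lambda_p>0$ and $R(p)$ by

$$\lambda_p^{1-2/p}(1+\lambda_p)=1,\qquad R(p)=\lambda_p^{-1/p}\,\|\Pi_{\lambda_p}\|_p.\tag{4}$$

Then $\lambda_p\to(\sqrt5-1)/2$ as $p\to\infty$.

**Theorem 1.** *There is an absolute constant $p_0$ such that, for all $p\ge p_0$ and all $X$,*

$$S(p)\le Z(X,p)\le R(p).\tag{5}$$

*For each such $p$, the equality $Z(X,p)=R(p)$ holds if and only if $X$ contains $\ell_1^n$ uniformly.*

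**Theorem 2.** *If $X$ has type $r>1$ with constant $B$, then*

$$Z(X,p)=S(p)\quad\text{for all }p\ge p_1(r,B).\tag{6}$$

For example, for large $p$ the constant is $S(p)$ in each finite-dimensional space and in each $L_q$, $1<q<\infty$. It is $R(p)$ in $\ell_1$, $c_0$ and $C[0,1]$.

**Theorem 3.** *As $p\to\infty$,*

$$R(p)=\frac{p}{e\log p}\left(1+\frac{\log\log p}{\log p}+\frac{1-\log\frac{1+\sqrt5}2+o(1)}{\log p}\right),\tag{7a}$$

$$\frac{R(p)}{S(p)}=1+\frac{\log(\sqrt5-1)+o(1)}{\log p}.\tag{7b}$$

*Moreover, $Z(\ell_1^n,p)>S(p)$ whenever $p$ exceeds an absolute constant and $n\ge20p/\log p$.*

Thus the first two terms of (3) hold uniformly over all Banach spaces, and the third does not. Also, the threshold in Theorem 2 cannot be absolute.

## 3. Auxiliary results.

Put $k=p/\log p$. We let $p\to\infty$ along a sequence, and pass to subsequences freely. The space and the summands may depend on $p$. The constants $C,c>0$ do not depend on $p$ and may change from line to line. Inequalities are asserted for large $p$, and $o(u)$ means $o(1)\cdot u$.

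We treat two cases together.

- **Case I.** The spaces are arbitrary. Put $T_\Lambda=\Pi_\Lambda$, $\kappa=1$, $\Lambda_*=(\sqrt5-1)/2$.
- **Case II.** The spaces have type $r>1$ with constant $B$, both fixed. Put $T_\Lambda=\Pi_\Lambda-\Pi'_\Lambda$, $\kappa=2$, $\Lambda_*=1/2$.

Let $F(\Lambda)={\bf E}|T_\Lambda|^p$ and $Q(\Lambda)={\bf E}T_\Lambda^2$, so that $Q(\Lambda_*)=1$. Let $\Lambda_p$ be the positive root of

$$\Phi(\Lambda)=Q(\Lambda)-(\kappa\Lambda)^{2/p},$$

and put $K=F(\Lambda_p)/(\kappa\Lambda_p)$. Then $\Lambda_p\to\Lambda_*$. We have $K=R^p(p)$ in Case I and $K=S^p(p)$ in Case II.

Throughout this section the $\eta_i$ take finitely many values and satisfy

$$|\eta_i|\le1+p^{-1/2},\quad A:=\sum{\bf E}|\eta_i|^p\le1,\quad{\bf E}|\Sigma|^2\le1,\quad{\bf E}|\Sigma|^p\ge K/2.\tag{8}$$

Items 2–5 show that $|\Sigma|$ is then close in law to $|T_{\Lambda_*}|$. Items 6–10 estimate the effect of every small departure from this model. This plan follows the stability method of extremal combinatorics [12].

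We often use Jensen's inequality in the following form: adding a conditionally symmetric vector does not decrease the expectation of a convex increasing function of the norm.

**1. Poisson moments.** Let $\log\Lambda=o(\log p)$ and $n=xk$. Stirling's formula gives

$$n^p\Lambda^n/n!=\big(kxe^{-x(1+o(1))}\big)^p$$

for $x$ in compact subsets of $(0,\infty)$. The corresponding upper bound is uniform in $x\ge1/4$. The terms with $x<1/4$ add up to at most $(k/4)^pe^\Lambda$. Hence, for fixed $\epsilon>0$,

$$\Big(\sum_n\frac{n^p\Lambda^n}{n!}\Big)^{1/p}\sim\frac ke,\qquad\sum_{|n-k|>\epsilon k}\frac{n^p\Lambda^n}{n!}\le e^{-c(\epsilon)p}\Big(\frac ke\Big)^p.\tag{9}$$

In Case II, for $n\ge0$,

$${\bf P}(T_\Lambda=n)=e^{-2\Lambda}\frac{\Lambda^n}{n!}\sum_{m\ge0}\frac{\Lambda^{2m}\,n!}{m!\,(n+m)!}.\tag{10}$$

So in both cases, uniformly for $\Lambda$ in compact subsets of $(0,\infty)$, we have ${\bf P}(|T_\Lambda|=n)\asymp\Lambda^n/n!$. The logarithmic derivative of this probability is $n/\Lambda+O(1)$. Therefore

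$$F^{1/p}(\Lambda)\sim k/e,\qquad(\log F)'(\Lambda)\sim k/\Lambda,\qquad K=F(\Lambda_*)e^{o(k)}.\tag{11}$$

**2. Many summands are almost normed by one functional.** Let $\phi$ range over the unit ball of $X^*$, and put

$$\omega(t)=\max_\phi\#\{i:\phi(\eta_i)>t\},\qquad t>0.$$

Averaging over signs gives $t^2{\bf E}\omega(t)\le{\bf E}|\Sigma|^2\le1$. The variable $\omega(t)$ is the size of the largest subsample with a hereditary property. For such variables, Boucheron, Lugosi and Massart [13] proved that $\log{\bf E}e^{z\omega}\le(e^z-1){\bf E}\omega$. Consequently

$${\bf P}(\omega(t)\ge j)\le(et^{-2})^j/j!.\tag{12}$$

*We claim that for fixed $\epsilon\in(0,1/2)$ and $\Lambda\in(0,\Lambda_*)$ there are integers $N=N(p)\to\infty$ with*

$${\bf P}(\omega(1-\epsilon)\ge N)\ge\Lambda^N/N!.\tag{13}$$

Let $\delta=\log^{-3}p$ and $\chi(t)=\max(-\delta,\min(t,\delta))$. Then $|\Sigma|\le V_0+V_1$, where

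$$V_0=\sup_\phi\Big|\sum\chi(\phi(\eta_i))\Big|,\qquad V_1=\sup_\phi\sum(\phi(\eta_i)-\delta)_+.$$

The contraction principle ([11], Theorem 4.12) gives ${\bf E}V_0\le2{\bf E}|\Sigma|\le2$. Each sum in $V_0$ has variance at most 1 and centered terms bounded by $\delta$. Talagrand's concentration inequality, in the form of [14], therefore gives

$$\|V_0\|_p\le C({\bf E}V_0+\sqrt p+p\delta)=O(k/\log^2p).$$

It follows that ${\bf E}V_1^p\ge Ke^{-o(k)}$.

Take $\phi$ attaining $V_1$. Suppose that $i$ of its values on the summands exceed $1-\epsilon$, and $j$ lie in $(\delta,1-\epsilon]$. Then $V_1\le(1+p^{-1/2})(i+j-\epsilon j)$. The events $\omega(1-\epsilon)\ge i$ and $\omega(\delta)\ge j$ are certified by disjoint sets of coordinates. By Reimer's inequality [15], such a disjoint occurrence has probability at most the product of the two probabilities.

If the claim fails, then along a subsequence ${\bf P}(\omega(1-\epsilon)\ge i)\le C\Lambda^i/i!$ for all $i$. Using (12) and $(n-\epsilon j)^p\le n^pe^{-\epsilon pj/n}$, we obtain

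$${\bf E}V_1^p\le Ce^{\sqrt p}\sum_{n\ge1}\frac{n^p}{n!}\big(\Lambda+e\delta^{-2}e^{-\epsilon p/n}\big)^n.$$

For $n\le2k$ the bracket is $\Lambda+o(1)$, and the other terms are negligible by (9). So ${\bf E}V_1^p\le F(\Lambda)e^{o(k)}\le Ke^{-ck}$, a contradiction.

**3. The total mass is bounded.** A *point* is a pair $u=(i,x)$ with mass $\nu(u)={\bf P}(\eta_i=x)>0$. It has index $i$ and vector $x$, and it is *present* if $\eta_i=x$. Put $-u=(i,-x)$ and $\Omega_\epsilon=\{u:|x|>1-\epsilon\}$.

*There are absolute constants $\epsilon_0,L$ such that $\nu(\Omega_\epsilon)\le L$ for $\epsilon\le\epsilon_0$.*

It suffices to take $\epsilon=\epsilon_0$. Write $\omega=\omega(1-\epsilon_0)$ and suppose $\nu(\Omega_{\epsilon_0})>L$. Then

$${\bf P}(\omega\ge2)\le{\bf E}\omega-{\bf P}(\omega\ge1)\le(1-\epsilon_0)^{-2}-1+e^{-L}.$$

Choose $\epsilon_0,L$ so that the right side is less than $(1-e^{-1/20})^2$.

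Join two points with different indices if one functional exceeds $1-\epsilon_0$ on both vectors. Let $H^+$ (respectively $H^-$) consist of the points whose neighbours of larger (respectively smaller) index have mass above $1/20$. Expose the summands in increasing (respectively decreasing) order until a point of $H^\pm$ appears. This gives

$${\bf P}(\omega\ge2)\ge(1-e^{-\nu(H^\pm)})(1-e^{-1/20}).$$

Thus $H=H^+\cup H^-$ has mass at most $1/10$. So does the neighbourhood of any point outside $H$.

Let $w$ be the expected number of present edges with both ends outside $H$. The second moment of this number is at most $w^2+2w$. Hence $w/(w+2)\le{\bf P}(\omega\ge2)$, and $w\le1$.

If $\omega\ge N$, then either $N-1$ points of $H$ are present, or such an edge is present with $N-2$ further neighbours of a designated end. Therefore

$${\bf P}(\omega\ge N)\le\frac{10^{1-N}}{(N-1)!}+\frac{10^{2-N}}{(N-2)!}.$$

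This contradicts (13) with $\Lambda=1/4$.

**4. A set on which the norm is almost additive.** *There are sets of points $\Gamma=\Gamma(p)$ with $\Lambda_*-o(1)\le\nu(\Gamma)\le L$, on which $|x|=1+o(1)$ uniformly, with the following property. Fix $j$ and draw $j$ independent points from the normalized measure $\nu|_\Gamma$. Their indices are distinct with probability $1-o(1)$, and their vectors satisfy*

$$|Y_1^0+\dots+Y_j^0|\to j\quad\text{in probability.}\tag{14}$$

We use the conditioning device known as correlation rounding; see [16]. Fix $\epsilon\le\epsilon_0$, $\Lambda<\Lambda_*$ and $j$. Let $\mathcal F_n\subset\Omega_\epsilon^n$ consist of the tuples with distinct indices on which one functional exceeds $1-\epsilon$. By (13), $\nu^{\otimes N}(\mathcal F_N)\ge\Lambda^N$.

Let $(u_1,\dots,u_N)$ have the normalized law $\nu^{\otimes N}|_{\mathcal F_N}$, which is exchangeable. For a probability $\pi$ on $\Omega_\epsilon$ put

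$$h(\pi)=-\int\log(d\pi/d\nu)\,d\pi\le\log L.$$

Let $h_t$ be the mean value of $h$ at the conditional law of $u_{t+1}$ given $u_1,\dots,u_t$. The sequence $h_t$ is nonincreasing, and the chain rule gives $\sum_{t<N}h_t\ge N\log\Lambda$. Hence $h_t\ge\log\Lambda-o(1)$ for $t\le2\sqrt N$. It follows that $h_t-h_{t+j}=O(N^{-1/2})$ for some $t\le\sqrt N$.

Condition on $u_1,\dots,u_t$. Let $\pi$ be the law of $u_{t+1}$, and let $I$ be the relative entropy of the law of $(u_{t+1},\dots,u_{t+j})$ with respect to $\pi^{\otimes j}$. Then

$${\bf E}I=\sum_{i<j}(h_t-h_{t+i})=O(N^{-1/2}).$$

So for some value of the condition, $h(\pi)-N^{1/4}I\ge\log\Lambda-o(1)$. For this value $I\to0$ and $h(\pi)\ge\log\Lambda-o(1)$. Also $\pi^{\otimes j}(\mathcal F_j)\ge e^{-I}\to1$.

Put $\Gamma=\{d\pi/d\nu>\epsilon\}$. Then $\nu^{\otimes j}(\Gamma^j\setminus\mathcal F_j)\le\epsilon^{-j}(1-e^{-I})\to0$. Jensen's inequality, with weight 1 on $\Gamma$ and $\epsilon$ off $\Gamma$, gives

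$$h(\pi)\le\log(\nu(\Gamma)+L\epsilon)+L\epsilon\log(1/\epsilon).$$

It remains to let $\epsilon\to0$, $\Lambda\uparrow\Lambda_*$ and $j\to\infty$ sufficiently slowly.

**5. Identification of the limit.** Let $\Gamma_0=\Gamma\cap(-\Gamma)$ and $\Gamma_1=\Gamma\setminus\Gamma_0$, with masses tending to $\alpha$ and $\beta$. By item 4, the largest mass of one index in $\Gamma$ tends to zero. By Le Cam's Poisson approximation, the present points of $\Gamma\cup(-\Gamma)$ therefore form a Poisson process, up to $o(1)$ in total variation.

Let $\Sigma_\Gamma$ be the sum of their vectors. Let $N_0,N_+,N_-$ count those in $\Gamma_0,\Gamma_1,-\Gamma_1$. By (14) for $\Gamma$ and $-\Gamma$, and the triangle inequality,

$$|\Sigma_\Gamma|\ge N_0+|N_+-N_-|-o(1)$$

with probability $1-o(1)$. Since ${\bf E}|\Sigma_\Gamma|^2\le{\bf E}|\Sigma|^2\le1$, we get

$$1\ge\alpha+\alpha^2+2\beta+2\alpha\,{\bf E}|\Pi_\beta-\Pi'_\beta|.$$

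Thus $\beta\le1/2$, and ${\bf E}|\Pi_\beta-\Pi'_\beta|\ge2\beta e^{-\beta}\ge\beta$. Consequently

$$1\ge(\alpha+\beta)+(\alpha+\beta)^2+\beta(1-\beta).$$

In Case I, the inequality $\alpha+\beta\ge\Lambda_*$ now forces $\beta=0$ and $\alpha=\Lambda_*$. We replace $\Gamma$ by $\Gamma_0$.

In Case II put $v={\bf E}Y_1^0$. Symmetrization and the type inequality give ${\bf E}|\sum_{i\le j}(Y_i^0-v)|\le Cj^{1/r}$. By (14), $|v|\to1$. A functional norming $v$ then tends to 1 in probability at $Y_1^0$. As $\Gamma_0$ is symmetric, $\alpha=0$, and so $\beta=1/2$. We replace $\Gamma$ by $\Gamma_1$. The event $N_+\ne N_-$ already contributes $1-o(1)$ to ${\bf E}|\Sigma_\Gamma|^2$. Looking at the event $N_+=N_-=1$, we find that ${\bf E}|Y_1^0-Y_2^0|^2\to0$. Hence ${\bf E}|Y_1^0-v|^2\to0$.

In both cases ${\bf E}|\Sigma_\Gamma|^2\to1$. Consider the event that no point of $\Gamma\cup(-\Gamma)$ is present. Its probability is bounded below. By Jensen's inequality, it contributes at most $1-{\bf E}|\Sigma_\Gamma|^2=o(1)$ to ${\bf E}|\Sigma|^2$. Conditionally on it, the summands remain independent and symmetric.

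Fix $\tau=10^{-3}$ and call a point *large* if $|x|>\tau$. Apply $\tau^2{\bf E}\omega(\tau)\le{\bf E}|\Sigma|^2$ under this conditioning. It shows that the large points outside $\Gamma\cup(-\Gamma)$ have mass $o(1)$.

Put $q_i={\bf P}(|\eta_i|>\tau)$. Then $\max q_i\to0$. Let $\eta_i'$ be independent, with the laws of $\eta_i$ conditioned on $|\eta_i|\le\tau$, and put $W=\sum\eta_i'$. This is $\Sigma$ conditioned on the absence of large points. We conclude that

$$\sigma:=\sum q_i^2\to0,\qquad{\bf E}|W|^2\to0.\tag{15}$$

**6. A Poisson representation.** Given an integer $J$, call a large point *strong* if its vector $x$ satisfies

$${\bf P}\big(|x+Y_1^0+\dots+Y_J^0|\le J+1-1/J\big)\le1/J,$$

and *weak* otherwise.

In Case I let $G$ be the set of strong points, so that $G=-G$. In Case II let $G$ be the set of strong points with $|x-v|<\tau$, so that $G$ and $-G$ are disjoint. Large points outside $G\cup(-G)$ are called *defects*.

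On large points define $\tilde\nu(i,x)=\nu(i,x)/(1-q_i)$. From now on we use the following notation:

- $\Lambda=\tilde\nu(G)$, $F=F(\Lambda)$ and $\mu=\tilde\nu|_G/\Lambda$;
- $a$ is the $\tilde\nu$-mass of all defects;
- $a_1$ is the $\tilde\nu$-mass of strong defects, which is zero in Case I.

For fixed $J$, items 4 and 5 give $\nu(G\triangle\Gamma)\to0$. So we can let $J\to\infty$ so slowly that

$$J\le\log\log p,\qquad a\le e^{-J^4},\qquad\Lambda\to\Lambda_*,\tag{16}$$

and $\mu$ is within $J^{-3}$ of the normalized $\nu|_\Gamma$ in total variation.

Now multiply all vectors by $(\kappa\Lambda)^{1/p}=1+O(1/p)$, keeping the notation and the classification of points. Then

$$\sum{\bf E}|\eta_i|^p=\kappa\Lambda A,\qquad{\bf E}|\Sigma|^2\le(\kappa\Lambda)^{2/p},\qquad M:={\bf E}|\Sigma|^p\ge Fe^{-o(k)}.\tag{17}$$

For large points put

$$t(u)=\max(|x|-1,-p^{-1/2}),\qquad D(u_1,\dots,u_j)=\sum(1+t(u_i))-\Big|\sum x_i\Big|.$$

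We have $|t|\le2p^{-1/2}$ and $0\le D\le2j$. The deficit $D$ is superadditive under concatenation of tuples, and hence monotone.

Let $U_1,U_2,\dots$ be independent points with law $\mu$, and let $Y_1,Y_2,\dots$ be their vectors. The definitions give

$${\bf P}\big(D(u,U_1,\dots,U_J)>2/J\big)\le2/J\quad\text{for strong }u,\tag{18a}$$

$${\bf P}\big(D(u,U_1,\dots,U_J)\ge1/(2J)\big)\ge1/(2J)\quad\text{for weak }u.\tag{18b}$$

In particular, strong points have norm $1+o(1)$ uniformly.

Take a Poisson process with intensity $\tilde\nu$, independent of the $\eta_i'$. Let $\tilde\Sigma$ be the sum of its vectors and of the $\eta_i'$ whose indices it does not use. Let $\mathcal N$ be the event that its indices are distinct. Then ${\bf P}(\mathcal N)\ge1-\sigma$, and *$\Sigma$ has exactly the law of $\tilde\Sigma$ given $\mathcal N$.*

Let $T$ be the number of points of the process in $G$, minus, in Case II, the number in $-G$. Put $n=|T|$. In Case II let $m$ be the smaller of these two counts, and in Case I put $m=0$. After a global change of sign if $T<0$,

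$$\tilde\Sigma=Y_1+\dots+Y_n+\sum_{j\le m}(Y_j'-Y_j'')+\Theta+\sum_{i\text{ unused}}\eta_i'.\tag{19}$$

Here $Y_j',Y_j''$ come from further independent points with law $\mu$, and $\Theta$ is the sum of the defects. The defects form an independent Poisson process. Let $l_1,l_2$ count the strong and weak ones, and put $l=l_1+l_2$.

For $n\ge1$, let $\Xi$ be $\sum_{j\le m}(Y_j'-Y_j'')$ plus all $\eta_i'$ whose indices are not used by $Y_1$ or the $Y_j',Y_j''$. Given $U_1$ and $m$, the vector $\Xi$ is symmetric. So $\Delta=|Y_1+\Xi|-|Y_1|$ has nonnegative conditional mean. Put

$$s={\bf E}(\Delta\mid n=1)+{\bf E}|W|^2+(\kappa-1){\bf E}|Y_1-Y_2|^2.$$

By item 5, $s\to0$.

**7. Fluctuations of the norms.** Write $t=t(U_1)$. We have

$$|Y_1|^p\ge1+pt+p^{5/4}t^2.$$

For $t\ge-1/p$ this follows from Taylor's formula. For $-p^{-1/2}<t<-1/p$, convexity gives $(1+t)^p-1-pt\ge p|t|/4$, which suffices. For $t=-p^{-1/2}$ the right side is negative.

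Let $q$ be the number $q_i$ at the index of $U_1$. Then ${\bf E}q\le C\sigma$, and (17) gives ${\bf E}(1-q)|Y_1|^p\le A$. Hence, for a suitable constant $C_0$,

$$d:=-{\bf E}t+C_0p^{-1/2}\sigma\ \ge\ (1-A)/p+p^{1/4}{\bf E}t^2\ \ge0.\tag{20a}$$

Clearly $d=O(p^{-1/2})$. Taylor's formula now gives, for $0\le\theta\le3\log p$,

$$\log{\bf E}e^{\theta t}\le\theta(-d/2+C_0p^{-1/2}\sigma),\qquad{\bf E}(1+t)^p\le1+e^{3\sqrt p}(d+\sigma).\tag{20b}$$

**8. The deficits.** Put $D_j=D(U_1,\dots,U_j)$, $d_j={\bf E}D_j$, $P_j={\bf P}(n=j)$, and

$$g_j=1-{\bf E}\big[p^{-D_j/2};\ U_1,\dots,U_j\text{ have distinct indices}\big].$$

Define

$$\rho_1=\max_{1\le j\le k/2}g_j/j,\qquad\rho_2=k\sum_{j>k/2}jP_jd_j,\qquad\rho=\max(\rho_1,\rho_2).$$

*Then*

$$\sum_jjP_jd_j=o(\rho),\qquad\sigma=o(\rho+a).\tag{21}$$

Fix $j\ge2$ and $\epsilon>0$. Call a $j$-tuple *bad* if it repeats an index or has $D>\epsilon$. Let $\beta_j$ be the probability that $(U_1,\dots,U_j)$ is bad. By (18a) and (15), this probability conditioned on $U_1=u$ is $o(1)$, uniformly in $u\in G$.

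Fix $N>j$, and let $f$ be the proportion of bad $j$-subsets of $U_1,\dots,U_N$. Two random $j$-subsets share at least two positions with probability at most $j^4/N^2$. Therefore

$${\bf E}f=\beta_j,\qquad{\bf E}f^2\le\beta_j(o(1)+j^4/N^2).$$

Also ${\bf P}(f>0)\le2g_N\le2N\rho$. The Cauchy–Schwarz inequality gives

$$\beta_j\le2N\rho\,(o(1)+j^4/N^2).$$

Since $N$ is arbitrary, $\beta_j=o(\rho)$.

Next, $g_j\ge\frac12{\bf E}\min(1,\frac12D_j\log p)$. This gives $d_j\le2\epsilon g_j+2j\beta_j$, and so $d_1\le d_j=o(\rho)$ for fixed $j$. It also gives $d_j\le4jg_j\le4j^2\rho$ for all $j\le k/2$. The terms with $j>k/2$ in (21) add up to $\rho_2/k$. Dominated convergence proves the first assertion.

Finally, $\beta_2$ bounds the probability that $U_1,U_2$ have the same index. Hence $\sigma\le C\beta_2+2a^2$, which proves the second.

**9. Lower bound for the second moment.** *We have*

$$\Phi(\Lambda)\le-Q'(\Lambda_*)a_1-c(a+s)+Cd+o(\rho).\tag{22}$$

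First condition on $l=0$. For $n=j\ge1$, Jensen's inequality bounds the second moment of (19) below by

$${\bf E}|Y_1+\dots+Y_j|^2\ge j^2-2j(jd+d_j).$$

For $n=1$ we may add ${\bf E}(\Delta\mid n=1)$, because $|Y_1+\Xi|^2\ge|Y_1|^2+2|Y_1|\Delta$. The event $n=m=0$ gives ${\bf E}|W|^2$. In Case II, the event $n=0$, $m=1$ gives at least ${\bf E}|Y_1-Y_2|^2$. By (21),

$${\bf E}(|\tilde\Sigma|^2\mid l=0)\ge Q(\Lambda)-Cd-o(\rho)+cs.$$

Now let $\Sigma_0$ be the sum of the vectors of the process in $G\cup(-G)$. Then ${\bf E}|\Sigma_0|^2\to1$. For a defect with vector $x$ put

$$b(x)={\bf E}|\Sigma_0+x|^2-{\bf E}|\Sigma_0|^2=b(-x).$$

Use the event that $\Sigma_0$ has no terms, and Jensen's inequality on its complement. This gives $b(x)\ge c|x|^2\ge c'$.

In Case II we need more for strong defects. Here $\Sigma_0-Tv\to0$ in $L_2$. By (18a), a strong defect has $|x+v|\ge2-o(1)$. So one functional equals $1+o(1)$ at both $x$ and $v$, and

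$$|x+Tv|\ge|1+T|-o(1+|T|).$$

At $T=-1$ we have in addition $|x-v|\ge\tau/2$, since the point is not in $G$. Thus $b(x)\ge1+c$.

If both $x$ and $-x$ are strong, then $|x+Tv|\ge(1-o(1))(1+|T|)$. Since ${\bf E}|T|\ge2\Lambda e^{-\Lambda}$, this gives

$$b(x)\ge1+2e^{-1/2}-o(1)>2.2.$$

In Case II, $Q'=2$. Summing over the pairs $\pm u$, we obtain in both cases

$$\int_{\text{defects}}b\,d\tilde\nu\ge Q'(\Lambda_*)a_1+ca.$$

Keep only the events $l=0$ and $l=1$, and on the latter discard the $\eta_i'$ by Jensen's inequality. Since $Q(\Lambda)\to1$,

$$\begin{aligned}{\bf E}|\tilde\Sigma|^2&\ge e^{-a}\Big({\bf E}(|\tilde\Sigma|^2\mid l=0)+a\,{\bf E}|\Sigma_0|^2+\int_{\text{defects}} b\,d\tilde\nu\Big)\\&\ge Q(\Lambda)+Q'(\Lambda_*)a_1+c(a+s)-Cd-o(\rho).\end{aligned}$$

Given a total of $N$ Poisson points, the second moment is at most $C(1+N)^2$. Summing over pairs with equal indices therefore gives ${\bf E}[|\tilde\Sigma|^2;\mathcal N^c]\le C\sigma$. Hence ${\bf E}|\Sigma|^2\ge{\bf E}|\tilde\Sigma|^2-C\sigma$. Now (17) and (21) give (22).

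**10. Upper bound for the $p$-th moment.** *We have*

$$\log(M/F)\le ka_1/\Lambda_*-pd/5-k\rho/9+o(k)(a+s+\sigma).\tag{23}$$

Put $V=|Y_1|+|Y_2+\dots+Y_n+\Theta|$ for $n\ge1$, and $V=|\Theta|$ for $n=0$. Let $\hat V=\max(V,k/3)$ and $\zeta=n+l$. Note that $V\le(1+2p^{-1/2})\zeta$.

*(a) Negligible counts.* Call the counts *regular* if $2k/3\le n\le2k$ and $l\le k/(10J^3)$. By item 1,

$$(k/3)^p+{\bf E}[\zeta^p;\text{ irregular},\ l=0]\le e^{-3k}F.\tag{24a}$$

We also have

$${\bf E}[\hat V^p;\text{ irregular},\ l\ge1]\le ae^{-2k}F.\tag{24b}$$

Indeed, the pair $(n,l)$ has probability at most $C\Lambda^na^l/(n!\,l!)$. If $l>k/(10J^3)$, then $a^l\le ae^{-Jk/20}$ by (16). These pairs contribute to ${\bf E}\zeta^p$ at most

$$Cae^{-Jk/20}\sum_jj^p(\Lambda+1)^j/j!\le ae^{-Jk/20+Ck}F.$$

For the other irregular pairs with $l\ge1$, we have $\zeta\notin[0.7k,2k]$. There we use $a^l\le a$ and (9). Since $\hat V^p\le(k/3)^p+e^{2\sqrt p}\zeta^p$, (24b) follows.

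*(b) Removal of $\Xi$.* Put $\theta_1=3\log p$ and $\psi(y)=\theta_1^2y^2e^{\theta_1y}$. For $z\ge0$, $z+y\ge0$ and $\hat z=\max(z,k/3)$, Taylor's formula gives

$$(z+y)^p\le z^p+pz^{p-1}y+\hat z^p\psi(|y|).\tag{25}$$

We use the Klass–Nowicki inequality ([10], Theorem 3.1 of the arXiv version), combined with Lévy's inequality. It implies the following. If $W'$ is a sum of independent symmetric vectors of norm at most $3\tau$, and ${\bf E}|W'|^2\le\tau^2$, then

$${\bf P}(|W'|>9\tau j)\le(C{\bf E}|W'|^2)^j/j!,\qquad j\ge1.$$

On $(9\tau j,9\tau(j+1)]$ we have $\psi(y)\le e^{2\theta_1y}\le p^{108\tau j}$. On $[0,9\tau]$ we have $\psi(y)\le\theta_1^2p^{27\tau}y^2$. Thus

$${\bf E}\psi(|W'|)\le\exp(p^{1/5}{\bf E}|W'|^2)-1.$$

Let $\Xi^*=W+\sum_{j\le m}(Y_j'-Y_j'')$. In Case II, (10) shows that the law of $m$ given $n$ is at most $C$ times the Poisson law with mean 1. With such a Poisson count, $\Xi^*$ is a limit of sums $W'$ with second moments at most $Cs$. In Case I, $\Xi^*=W$. So in both cases

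$${\bf E}(\psi(|\Xi^*|)\mid n)\le\exp(p^{1/4}s)-1.$$

By Jensen's inequality, the same bound holds for ${\bf E}(\psi(|\Xi|)\mid n,U_1)$.

For $n\ge1$, (10) also shows that the law of $m$ given $n$ is at most $C$ times its law given $n=1$. Hence ${\bf E}(\Delta\mid n)\le Cs$.

Let $\mathcal N'\supset\mathcal N$ be the event that $U_2,\dots,U_n$ have distinct indices. For $n\ge1$, add to (19) those $\eta_i'$ which occur in $\Xi$ but not in (19). Jensen's inequality and the triangle inequality give

$${\bf E}(|\tilde\Sigma|^p1_{\mathcal N}\mid n)\le{\bf E}((V+\Delta)^p1_{\mathcal N'}\mid n).$$

Apply (25), using $|\Delta|\le|\Xi|$ and ${\bf E}(\Delta\mid n,U_1)\ge0$. Changing $U_1$ changes $\hat V$ by $o(1)$, and thus changes $\hat V^p$ by a factor $p^{o(1)}$. So the linear term contributes at most $p^{o(1)}s\,{\bf E}(\hat V^p1_{\mathcal N'}\mid n)$. With $\xi=\exp(p^{1/3}s)-1$, we get

$${\bf E}(|\tilde\Sigma|^p1_{\mathcal N}\mid n)\le{\bf E}((V^p+\xi\hat V^p)1_{\mathcal N'}\mid n).$$

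For $n=0$ it suffices, by Jensen's inequality, to bound $(V+|\Xi^*|)^p$. If $l=0$, use (25) with $z=0$. If $l\ge1$, use $(V+y)^p\le\hat V^p(3+\psi(y))$ and (24b). Altogether,

$$(1-\sigma)M\le(1+\xi)\,{\bf E}[V^p;\mathcal N']+(a+s)e^{-k}F.\tag{26}$$

*(c) Regular counts.* Fix regular $n,l_1,l_2$ and put $\theta=p/\zeta$. Then $\frac12\log p\le2\theta\le3\log p$ and $p/2\le n\theta\le p$. Let $D$ be the deficit of $U_2,\dots,U_n$ together with the defects. We have

$$V^p\le\zeta^p\exp\Big(\theta\Big(\sum_{i\le n}t(U_i)+2p^{-1/2}l-D\Big)\Big).$$

By the Cauchy–Schwarz inequality and (20b), the conditional mean of $V^p1_{\mathcal N'}$ is at most

$$\zeta^p(1+o(1))^l\,e^{-pd/4+C\sqrt p\,\sigma}\,\big({\bf E}e^{-2\theta D}1_{\mathcal N'}\big)^{1/2}.$$

Form a block from each weak defect and its own $J^2$ groups of $J$ points among $U_2,\dots,U_n$. By (18b), the mean of $e^{-2\theta D}$ for such a block is at most

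$$(1-1/(2J))^{J^2}+e^{-\theta/J}=o(1).$$

At least $k/2$ of the points remain. For any $j\le k/2$, they contain at least $k/(4j)$ disjoint blocks of size $j$. Each of these gives a factor at most $1-g_j$.

Use superadditivity of $D$ and independence of the blocks, and choose $j$ attaining $\rho_1$. With $\gamma=pd/4+k\rho_1/8$ and some $\epsilon_p\to0$, we obtain

$${\bf E}(V^p1_{\mathcal N'}\mid n,l_1,l_2)\le\zeta^p(1+\epsilon_p)^{l_1}\epsilon_p^{\,l_2}e^{-\gamma+C\sqrt p\,\sigma}.\tag{27}$$

*(d) Summation.* Put $a'=a_1+\epsilon_pa$. Then

$${\bf E}\,\zeta^p(1+\epsilon_p)^{l_1}\epsilon_p^{\,l_2}=e^{a'-a}{\bf E}(|T|+\Pi_{a'})^p\le e^{2a'}F(\Lambda+a').$$

In Case I the last inequality is immediate. In Case II write $T_{\Lambda+a'}=T+\Pi_{a'}-\Pi'_{a'}$. Restrict to the event $\Pi'_{a'}=0$ if $T\ge0$, and to $\Pi_{a'}=0$ if $T<0$. By (11), the right side is at most $F\exp(ka_1/\Lambda_*+o(k)a)$.

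On $\{l=0\}$ we have $V\le\bar V:=\sum_{i\le n}(1+t(U_i))$. Minkowski's inequality and (20b) give

$${\bf E}(\bar V^p\mid n)\le n^p\big(e^{-\gamma}+e^{4\sqrt p}(\gamma+\sigma)\big).$$

Use this for the irregular counts with $l=0$. Combining (24a), (24b), (26) and (27), we find

$$(1-\sigma)M\le Fe^{y-\gamma}+Ce^{-k}F(a+s+\sigma+\gamma),\tag{28}$$

where $y=ka_1/\Lambda_*+o(k)(a+s+\sigma)=o(k)$. Since $M\ge Fe^{-o(k)}$ and $\gamma\le k$, the last term can be absorbed on the left. This proves (23) with $\rho_1$ in place of $\rho$.

To treat $\rho_2$, take $\gamma=pd/4$. The proof of (28) then remains valid with $V^p1_{\mathcal N'}$ replaced by $\bar V^p$ on $\{l=0\}$. On this event

$$V^p\le\bar V^p-\bar V^{p-1}D(U_2,\dots,U_n).$$

So we may subtract from the right side of (28) the quantity

$$e^{-a}\sum_{j>k/2}P_{j+1}\big((1-p^{-1/2})(j+1)\big)^{p-1}d_j\ \ge\ 1.2^pF\rho_2.$$

Here we used $P_{j+1}\ge cP_j/j$, $F^{1/p}\sim k/e$ and $e/2>1.2$. Finally, $e^{y-\gamma}-1.2^p\rho_2\le e^{y-\gamma-k\rho_2}$. This proves (23) with $\rho_2$ as well.

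## 4. Proof of the main results.

**Proof of Theorems 1 and 2.** We begin with the examples. Let $\beta_1,\dots,\beta_n$ be independent Bernoulli variables with mean $\lambda/n$, independent of the signs $\varepsilon_i$.

Take $\lambda=1$ and $\eta_i=\varepsilon_i\beta_ix$ with $|x|=1$. Letting $n\to\infty$ gives $Z(X,p)\ge S(p)$.

Next take $\eta_i=\varepsilon_i\beta_i{\bf e}_i$, where ${\bf e}_i$ is the basis of $\ell_1^n$. Then $|\Sigma|=\sum\beta_i$, and the ratio in (1) tends to

$$\|\Pi_\lambda\|_p\big/\max\big((\lambda+\lambda^2)^{1/2},\lambda^{1/p}\big).$$

For $\lambda=\lambda_p$ this equals $R(p)$. So $Z(X,p)\ge R(p)$ if $X$ contains $\ell_1^n$ uniformly.

For the upper bounds, first consider a sequence satisfying (8). Before the rescaling in item 6, its $p$-th moment was $M/(\kappa\Lambda)$. Both $\Lambda$ and $\Lambda_p$ tend to $\Lambda_*$, and $\Phi(\Lambda_p)=0$. By (11) and Cauchy's mean value theorem,

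$$\log\frac{F}{\kappa\Lambda K}=(1+o(1))\frac{k\,\Phi(\Lambda)}{\Lambda_*Q'(\Lambda_*)}.$$

Insert (22) and add (23). The leading terms containing $a_1$ cancel. By (21), and since $k=o(p)$, the sum is at most $-c(pd+k\rho+ka+ks)$. By (20a), $pd\ge1-A$. In the original scale we therefore have

$${\bf E}|\Sigma|^p\le Ke^{-c(1-A)-c\rho}.\tag{29}$$

We now remove the bound on $|\eta_i|$. By approximation in $L_p$, it suffices in (1) to consider finitely valued summands and denominator 1. Take such a sequence with ${\bf E}|\Sigma|^p\ge3K/4$. Let $\Sigma'$ be the sum of the vectors $\eta_i1\{|\eta_i|\le1+p^{-1/2}\}$, and let $A'$ be the sum of their $p$-th moments.

Since $\|\Sigma-\eta_i\|_p\le\|\Sigma\|_p$ and $\|\Sigma\|_p\ge k/3$, for $|x|>1+p^{-1/2}$ we have

$${\bf E}(|\Sigma|^p\mid\eta_i=x)\le(\|\Sigma\|_p+|x|)^p\le\Big(\frac1{1+p^{-1/2}}+\frac3k\Big)^p|x|^p\,{\bf E}|\Sigma|^p.$$

The first factor on the right tends to zero. Summing over these points gives

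$${\bf E}|\Sigma|^p\le{\bf E}|\Sigma'|^p+o(1)(1-A')\,{\bf E}|\Sigma|^p.$$

Also ${\bf E}|\Sigma'|^2\le1$ by symmetry. So the truncated vectors satisfy (8). Applying (29) to them, we obtain along a subsequence

$${\bf E}|\Sigma|^p\le Ke^{-c\rho}\le K,\tag{30}$$

where $\rho$ refers to the truncated vectors.

If the upper bound in (5) or (6) failed for arbitrarily large $p$, there would be such a sequence with ${\bf E}|\Sigma|^p>K$. It would belong to Case I or Case II respectively, contradicting (30).

It remains to prove the "only if" part of Theorem 1. Suppose that $Z(X_p,p)=R(p)$ along a sequence $p\to\infty$, and that each $X_p$ has some nontrivial type. Choose $j=j(p)>k/2$ so large that every sum of $j$ independent symmetric vectors of norm at most 2 in $X_p$ has mean norm at most $j/4$. Then choose summands with denominator 1 and

$${\bf E}|\Sigma|^p\ge K(1-4^{-j}/j!).$$

Apply Case I. There $\mu$ is symmetric, so $d_j\ge j(1-p^{-1/2})-j/4\ge1$. Hence $\rho\ge P_j\ge c\,2^{-j}/j!$. This contradicts (30). ∎

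**Proof of Theorem 3.** By (9), $\log{\bf E}\Pi_{\lambda_p}^p$ is the logarithm of the largest term of its series, up to $O(\log p)$. Let $N$ solve $N\log(N/\lambda_p)=p$. Stirling's formula gives

$$\log R(p)=\log N-1+N/p+O(\log p/p).$$

Here

$$N=\frac p{\log p}\Big(1+\frac{\log\log p+\log\lambda_p+o(1)}{\log p}\Big).$$

This proves (7a), and division by (3) gives (7b).

For the last assertion use the example in $\ell_1^n$ with $\lambda=0.6$. The denominator in (1) is at most 1. If $n\ge20k$, then

$${\bf P}(|\Sigma|=j)\ge0.4\cdot0.54^j/j!\qquad\text{for }j\le2k.$$

Since $0.54>1/2$, item 1 gives ${\bf E}|\Sigma|^p\ge e^{ck}S^p(p)$. ∎

## 5. Concluding Remark.

The paper [8] ends by asking about nonnegative summands. For independent $\xi_i\ge0$, the sum $\sum\xi_i$ is the $\ell_1$ norm of $\sum\varepsilon_i\xi_i{\bf e}_i$. So Theorem 1 gives, for $p\ge p_0$,

$$\Big\|\sum\xi_i\Big\|_p\le R(p)\max\Big(\Big\|\sum\xi_i\Big\|_2,\ \Big(\sum\|\xi_i\|_p^p\Big)^{1/p}\Big).$$

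The Bernoulli example shows that this constant is exact.

Some restriction on $p$ is necessary in the bound $Z(X,p)\le R(p)$. As $p\downarrow2$ we have $R^p(p)\to1$, whereas $Z^p(\mathbb R,p)=1+{\bf E}|g|^p\to2$, with $g$ standard Gaussian [4], [5]. Our proof is by contradiction and gives no numerical value for $p_0$ or $p_1$. It also uses symmetry throughout, and does not determine the constant for merely centered vectors.
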